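# Random versus adaptive counterexamples in randomized learning from queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic learner needs as many equivalence queries when counterexamples are drawn from an unknown distribution as when an adversary chooses them. We show that this fails for randomized learners: the adversary can force quadratically more queries, up to logarithmic factors, and never more than that. If one-way functions exist, the two models even differ on which classes are properly learnable in polynomial time. Our upper bound also settles a problem of Balcázar, Castro, Guijarro and Simon about teachers with uniform distributions.

## 1 Introduction

In Angluin's model of learning from equivalence queries [2], the learner proposes hypotheses from a prescribed class, and each wrong proposal is refuted by a counterexample of the teacher's choice. Balcázar, Castro, Guijarro and Simon [6] replaced this teacher by one who draws the counterexamples from a probability distribution. They showed that, if the distribution is arbitrary and unknown, the new model requires exactly as many queries as the old one [6, Theorem 8]. Their proof records the counterexamples that an adversary would give and assigns them rapidly decreasing probabilities. As they note, it covers deterministic learners only.

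We ask whether the two teachers remain equally hard once the learner tosses coins. A distribution may be tailored to the target and to the learning algorithm, but it is fixed before the run. An adversary can also react to the queries it has seen.

Earlier work points towards an equivalence. Bshouty, Jackson and Tamon [9] studied distribution-free random counterexamples under the name PExact. Gavinsky and Owshanko [11] proved that PExact and exact learnability coincide even for randomized learners, in a setting where the learner is not tied to a prescribed hypothesis class. Maass [15] and Simon [18] limited what randomization can gain against an adversary. For hypotheses no longer than the target, the sphere number of [6] shows that the same classes are learnable with polynomially many queries from both teachers. Large savings from random counterexamples were obtained in [4, 8, 10], but there the learner knows the teacher's rule. We know of no earlier separation of the two distribution-free models.

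Our first contribution is to determine the largest gap in the number of queries, up to logarithmic factors. If $q$ queries suffice under every distribution, then $O(q^2\log q)$ suffice against an adversary. For some concept and hypothesis classes, $\Omega(q^2/\log^4 q)$ are needed, even by randomized learners. The upper bound uses a fractional form of the strong consistency dimension. It also answers the question left open at the end of [6]: teachers that are uniform on a subdomain give no superpolynomial saving in queries, even when hypotheses may be longer than the target.

Our second contribution concerns running time. Assuming one-way functions, we construct a class that is properly learnable in polynomial time under every distribution, but not against an adversary. Thus the theorem of [11] has no analogue for proper learning.

We now fix notation. The domain $X$ is finite, and its subsets are identified with Boolean functions. Targets come from a nonempty class $\mathcal C\subseteq 2^X$, and hypotheses from a class $\mathcal H\supseteq\mathcal C$. A *sample* is a partial Boolean function $F$, defined on $\mathrm{supp}(F)\subseteq X$. For a representation class over the alphabet $\Delta$, the concepts on strings of length $n$ with representations of length at most $m$ form $\mathcal C_{n,m}$. The pairs of interest are then $(\mathcal C_{n,m},\mathcal C_{n,M})$ with $M\ge m$.

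The target $C$ is fixed before the run, and the learner succeeds when it receives the answer YES. We consider three kinds of teacher.

- An *adaptive teacher* answers YES to $H$ if $H=C$. Otherwise it returns a labeled point of the symmetric difference $H\oplus C$. Its choice may depend on all queries so far, but it does not see the learner's coins.
- The *$D$-teacher* answers YES if $D(H\oplus C)=0$. Otherwise it draws the counterexample from $D(\cdot\mid H\oplus C)$. A learner from $\mathcal D$-teachers must succeed for every $C\in\mathcal C$ and $D\in\mathcal D$. As in [6], $\mathcal D_{all}$ contains all distributions, and $\mathcal D_{unif}$ those that are uniform on a subset of $X$.
- A *memoryless teacher* uses a table, fixed before the run, that assigns to every query either a counterexample or YES. We allow YES for wrong hypotheses, which can only help the learner.

Let $\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)$ be the number of queries that a deterministic learner needs against adaptive teachers. Let $\mathrm{RLC}^{\mathcal O}(\mathcal C,\mathcal H,\delta)$ be the number that a randomized learner needs to succeed with probability at least $1-\delta$. Here $\mathcal O$ is $EQ$, $EQ[\mathcal D]$ or $EQ[mem]$ for the three kinds of teacher, and we omit $\delta$ when it is $1/3$. Then

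$$\mathrm{RLC}^{EQ[\mathcal D_{unif}]}\le \mathrm{RLC}^{EQ[\mathcal D_{all}]}\le \mathrm{RLC}^{EQ[mem]}\le \mathrm{RLC}^{EQ}\le \mathrm{LC}^{EQ}. \tag{1}$$

Only the second inequality needs a reason. A learner that stores its answers never has to repeat a query. The answers of a $D$-teacher to distinct queries are independent, so they can be drawn in advance, which yields a table. This conversion preserves polynomial time.

In lower bounds we sometimes give a learner answers that fit no target. We extend it arbitrarily so that it keeps asking hypotheses from $\mathcal H$.

Finally, the *Littlestone dimension* $\mathrm{Ldim}(W)$ of a nonempty class $W$ is the largest depth of a complete binary tree, with instances at its inner nodes, in which every root-to-leaf path is a sample consistent with some member of $W$ [14]. Put $W_{x,b}=\{C\in W: C(x)=b\}$. For every $x$, one of $W_{x,0}$ and $W_{x,1}$ is empty or has smaller dimension than $W$.

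## 2 The Fractional Consistency Dimension and its Applications

This section limits what an adversary can gain over a distribution. Subsection 2.1 relaxes the strong certificates of [6] and extracts relaxed certificates from any learner for uniform teachers. Subsection 2.2 turns them into deterministic learners for adaptive teachers.

### 2.1 Fractional Certificates and Uniform Teachers

Call a sample $F$ *forbidden* if no $H\in\mathcal H$ is consistent with it. A *fractional certificate* for $F$ is a function $\pi:\mathrm{supp}(F)\to[0,\infty)$ such that

$$\sum_{x\in\mathrm{supp}(F):\ C(x)\ne F(x)}\pi(x)\ \ge\ 1\qquad\text{for all } C\in\mathcal C. \tag{2}$$

The *fractional consistency dimension* $\mathrm{fdim}(\mathcal C,\mathcal H)$ is the least real $\tau\ge2$ such that every forbidden sample has a fractional certificate of total weight at most $\tau$.

Certificates with weights in $\{0,1\}$ are the strong certificates of [6]. The linear program dual to (2) describes Angluin's approximate fingerprints [3]. A certificate for the center of a 1-sphere must put weight at least 1 on each point of its support, so fdim is at least the sphere number. The next result therefore extends [6, Theorem 17].

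**Theorem 1** *If $q=\mathrm{RLC}^{EQ[\mathcal D_{unif}]}(\mathcal C,\mathcal H,\delta)$, then $\mathrm{fdim}(\mathcal C,\mathcal H)\le\max\{2,\ q/(1-\delta)\}$.*

**Proof.** Let $F$ be forbidden. For each $H\in\mathcal H$, the set $\mathrm{Err}(H)=\{x\in\mathrm{supp}(F):H(x)\ne F(x)\}$ is nonempty. Run an optimal learner for $q$ queries, answering each $H$ by a uniform point of $\mathrm{Err}(H)$ with its label in $F$. Call this the ideal run. Let $\pi(x)$ be the expected number of times that $x$ is returned, divided by $1-\delta$. The total weight is $q/(1-\delta)$.

Fix $C\in\mathcal C$ and let $A=\{x\in\mathrm{supp}(F):C(x)=F(x)\}$. If $A$ is empty, (2) is clear. Otherwise let $D$ be uniform on $A$. For target $C$, the $D$-teacher answers $H$ by a uniform point of $\mathrm{Err}(H)\cap A$ whenever this set is nonempty. This is also the law of the ideal answer conditioned on lying in $A$.

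We can therefore couple the real run with the ideal run so that they agree until an ideal answer falls outside $A$. The ideal run contains no YES, while the real run contains one with probability at least $1-\delta$. Hence the expected number of ideal answers outside $A$ is at least $1-\delta$, which is (2). •

### 2.2 Learning from Fractional Certificates

The first bound below follows the proof of [6, Theorem 2]. The second is a fractional version of a theorem of Hanneke, Livni and Moran [13], who obtained the same order of growth in terms of the strong consistency dimension.

**Theorem 2** *Let $\tau=\mathrm{fdim}(\mathcal C,\mathcal H)$ and $L=\mathrm{Ldim}(\mathcal C)$. Then*

$$\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)\le 1+\min\{\tau\ln|\mathcal C|,\ \ 2\tau L\ln(2\tau)\}.$$

**Proof.** Let $V$ be the current version space, that is, the set of concepts consistent with the answers so far.

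For the first bound, put $F(x)=b$ whenever $|V_{x,1-b}|<|V|/\tau$. At most one label qualifies because $\tau\ge2$. If $F$ were forbidden, it would have a certificate $\pi$ of weight at most $\tau$, and averaging (2) over $C\in V$ would give $1<\sum_x\pi(x)/\tau\le1$. So some $H\in\mathcal H$ is consistent with $F$, and the learner asks it. A counterexample $(x,b)$ does not belong to $F$, so it removes at least a $1/\tau$ fraction of $V$. This happens at most $\tau\ln|\mathcal C|$ times.

For the second bound we measure $V$ differently. Put $\Lambda=2\tau$. A *cover* of $V$ assigns weights $\lambda(W)\ge0$ to the nonempty sets $W\subseteq\mathcal C$ so that $\sum_{W\ni C}\lambda(W)\ge1$ for every $C\in V$. Its *cost* is $\sum_W\lambda(W)\Lambda^{\mathrm{Ldim}(W)}$. Let $\omega(V)$ be the least cost of a cover. Then $\omega(\mathcal C)\le\Lambda^L$, and $\omega(V)\ge1$ for nonempty $V$.

Fix an optimal cover $\lambda$ of $V$. Move the weight of each $W$ to $W_{x,b}$, discarding it if that set is empty. This gives a cover $\lambda_{x,b}$ of $V_{x,b}$, whose cost we call $\gamma(x,b)$. By the property of Ldim recalled in Section 1,

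$$\gamma(x,0)+\gamma(x,1)\le(1+1/\Lambda)\,\omega(V).$$

Put $F(x)=b$ whenever $\gamma(x,b)>(1-1/\Lambda)\omega(V)$. In that case $\gamma(x,1-b)<\omega(V)/\tau$, so at most one label qualifies.

If $F$ were forbidden, with a certificate $\pi$ of weight at most $\tau$, then $\sum_x\pi(x)\lambda_{x,1-F(x)}$ would cover $V$ by (2). Its cost would be less than $\omega(V)$, which is impossible. So the learner can again ask a hypothesis consistent with $F$. Every counterexample $(x,b)$ satisfies

$$\omega(V_{x,b})\le\gamma(x,b)\le(1-1/\Lambda)\,\omega(V).$$

There are therefore at most $\Lambda L\ln\Lambda$ counterexamples. •

Since $\ln|\mathcal C_{n,m}|\le m\ln(1+|\Delta|)$, Theorems 1 and 2 settle the open problem of [6].

**Corollary 3** *Let $M\ge m$ and $q=\mathrm{RLC}^{EQ[\mathcal D_{unif}]}(\mathcal C_{n,m},\mathcal C_{n,M})$. Then*

$$q\le\mathrm{LC}^{EQ}(\mathcal C_{n,m},\mathcal C_{n,M})\le 1+2qm\ln(1+|\Delta|).$$

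*Thus, whatever hypothesis length is allowed, polynomially many queries suffice for a randomized learner from $\mathcal D_{unif}$-teachers iff they suffice for a deterministic learner from adaptive teachers.*

For a bound in terms of $q$ alone, we use the familiar random-path argument (compare [8]).

**Lemma 4** *If $q=\mathrm{RLC}^{EQ[\mathcal D_{all}]}(\mathcal C,\mathcal H)$, then $\mathrm{Ldim}(\mathcal C)\le2(q-1)$.*

**Proof.** Take a tree of depth $L=\mathrm{Ldim}(\mathcal C)$. For each path $y$, with instances $x_1,\dots,x_L$, choose a consistent target and let $D(x_i)$ be proportional to $\alpha^i$. As $\alpha\to0$, the $D$-teacher tends to the teacher that returns the first error on the path, and YES if there is none. By continuity, an optimal learner succeeds against this teacher with probability at least $2/3$. Fix its coins so that it succeeds on at least $\frac23 2^L$ paths.

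For a successful path $y$, let $J(y)$ contain those $i$ for which the first hypothesis that is correct on $x_1,\dots,x_{i-1}$ errs on $x_i$. Each such $x_i$ is returned as a counterexample, so $|J(y)|\le q-1$.

Suppose that two successful paths first differ at position $i$. Their runs agree until a hypothesis is correct on the first $i-1$ positions, and this hypothesis errs on $x_i$ for exactly one of them. So $J$ is injective, and $\sum_{j\le q-1}\binom Lj>2^{L-1}$. This forces $q-1\ge L/2$. •

Combining Theorem 1, the second bound of Theorem 2, and Lemma 4, we get

**Corollary 5** *If $q=\mathrm{RLC}^{EQ[\mathcal D_{all}]}(\mathcal C,\mathcal H)$, then $\mathrm{RLC}^{EQ}(\mathcal C,\mathcal H)\le\mathrm{LC}^{EQ}(\mathcal C,\mathcal H)\le 8q^2\ln(4q)$.*

With $\mathcal H=2^X$, there is a deterministic learner that uses $\mathrm{Ldim}(\mathcal C)+1$ queries [14]. By Lemma 4, a gap of more than a factor 2 therefore requires a restriction on the hypotheses.

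## 3 Memoryless versus Adaptive Teachers

We now show that the exponent in Corollary 5 is optimal, even for its randomized left-hand side.

**Theorem 6** *For every $K=2^r$ with $r\ge8$, there are classes $\mathcal C\subseteq\mathcal H$ such that*

$$\mathrm{RLC}^{EQ[mem]}(\mathcal C,\mathcal H)=O(K\log^2K)\qquad\text{and}\qquad \mathrm{RLC}^{EQ}(\mathcal C,\mathcal H)>K^2/16.$$

The target hides shares of a secret key on each of $K$ levels. Finding one share takes about $K$ queries, and a few shares reveal nothing. The teacher can end the search on a level by disclosing a marker, but a learner who has all the markers can finish quickly.

An adaptive teacher lets each search run for about $K$ queries, and ends it as soon as a share is found. A memoryless teacher must decide in advance which queries receive a useful answer. If many do, the learner makes rapid progress. If few do, their positions narrow the key down to a short list.

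Subsection 3.1 gives the construction, and Subsections 3.2 and 3.3 prove the two bounds. Subsection 3.4 treats the case $\mathcal H=\mathcal C$.

### 3.1 Keys, Blocks and Markers

Let $\mathbb F$ be the field with $K$ elements. Put $w=3r^2\le K$, fix $E\subseteq\mathbb F$ with $|E|=w$, and let $U=E\times\mathbb F$. Let $Z$ be a set of $K^2$ *keys*, each with a function $\varphi_k:E\to\mathbb F$. The *blocks of key $k$* are the $K^r$ sets

$$\{(e,\ \varphi_k(e)+p(e)) : e\in E\},\qquad p\in\mathbb F[x],\ \deg p<r.$$

As in Shamir's secret sharing [17], any $r$ of the values in a random block of $k$ are independent and uniform. We choose the $\varphi_k$ by the standard argument for list recovery of random codes.

**Lemma 7** *The $\varphi_k$ can be chosen so that every $A\subseteq U$ with $|A|\le|U|/2$ contains blocks of fewer than $2K$ keys.*

**Proof.** Choose all values $\varphi_k(e)$ independently and uniformly. Fix $A$, and let $\alpha_e$ be its density in $\{e\}\times\mathbb F$. The block given by $k$ and $p$ lies in $A$ with probability $\prod_e\alpha_e\le2^{-w}$, by the inequality of arithmetic and geometric means. So $k$ has a block in $A$ with probability at most $K^r2^{-w}=2^{-2r^2}$, independently for different keys. A union bound over $A$ and over sets of $2K$ keys bounds the probability of failure by

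$$2^{wK}\,(K^2)^{2K}\,2^{-4r^2K}=2^{K(4r-r^2)}<1.\qquad\bullet$$

The domain $X$ is the disjoint union of $Z$ and $K$ *levels*. Level $\ell$ consists of a copy $U_\ell$ of $U$, whose elements are *test points*, and a set $Y_\ell$ of $K$ *markers*. Thus $|X|=K^2(w+2)$.

A concept in $\mathcal C$ consists of one key $k$ and, on each level $\ell$, one block $B_\ell\subseteq U_\ell$ of $k$ and one marker $y_\ell\in Y_\ell$. It has $s=1+K(w+1)=O(K\log^2K)$ elements.

The class $\mathcal H$ consists of all $H\subseteq X$ that satisfy at least one of the following conditions:

(A) $H$ contains a key.

(B) On some level, $H$ contains a test point but no marker.

(C) $H$ contains a marker on every level.

Every concept satisfies (A), so $\mathcal C\subseteq\mathcal H$.

### 3.2 Learning from a Memoryless Teacher

By Markov's inequality, the next lemma gives the first bound of Theorem 6.

**Lemma 8** *There is a learner that receives YES from every memoryless teacher after at most $7s$ queries in expectation.*

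**Proof.** The learner keeps a set $P\subseteq C$ of known positive points, initially empty. It works in two stages.

The first stage is a sequence of rounds. If $P$ satisfies (A) or (C) at the start of a round, the learner goes to the second stage. Otherwise it picks a level $\ell$ on which $P$ has no marker. For every $u\in U_\ell$, the set $P\cup\{u\}$ satisfies (B). Define

$$A=\{u\in U_\ell:\ \text{the table's answer to } P\cup\{u\}\text{ is not }(u,0)\}.$$

Then $B_\ell\subseteq A$. For $u\in A$, the answer is YES or a positive point outside $P$. The round has two steps.

1. With probability $1/|U|$, the learner asks all the queries $P\cup\{u\}$, keeping $P$ unchanged, and so finds $A$. If $|A|\le|U|/2$, it lists the keys that have a block in $A$ and goes to the second stage.
2. If it is still in the first stage, it asks $P\cup\{u\}$ for a uniform $u\in U_\ell$. It adds the answer to $P$ if the answer is positive.

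A round with $|A|>|U|/2$ enlarges $P$ or ends the run with probability more than $1/2$. The expected number of such rounds is therefore at most $2s$. Any other round ends the stage with probability at least $1/|U|$, so the expected number of these is at most $|U|$. Given the past, a round costs at most two queries in expectation. The first stage thus costs at most $4s+2|U|$ in expectation.

In the second stage, the learner asks $P$ if $P$ satisfies (A) or (C). These conditions persist as $P$ grows. If neither holds, the learner has a list, which contains the key of the target and has fewer than $2K$ entries by Lemma 7. It then asks $P\cup\{k\}$ for a listed key $k$. Positive answers are added to $P$. The only possible negative answer is $(k,0)$, which deletes $k$ from the list.

The second stage takes at most $s+2K+1$ queries. Since $2|U|+2K+1\le2s$, the expected total is at most $7s$. •

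### 3.3 An Adaptive Teacher

The teacher regards every level as *open* or *closed*, and all levels start open. It processes a query $H$ as follows, breaking ties by a fixed order on $X$.

1. If all levels are closed, it resigns.
2. Otherwise, if $H$ omits the marker $y_\ell$ of a closed level, it returns $(y_\ell,1)$.
3. Otherwise, if $H$ contains a key, it *probes* the first such key $k'$. It resigns if $k'\in C$, and returns $(k',0)$ if not.
4. Otherwise it probes the first point $z\in H$ on an open level. If $z\notin C$ (a *miss*), it returns $(z,0)$, and closes the level if this is the $(K/4)$-th miss there. If $z\in C$ (a *hit*), it closes the level and goes back to Step 1 with the same $H$.

The point $z$ in Step 4 exists. Under (B), the level without a marker is open, by Step 2. Under (C), any open level will do.

Until it resigns, the teacher returns only correct counterexamples. Afterwards it answers in any legal way. In particular, YES cannot precede resignation.

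A *random target* has a uniform key and, independently on each level, a uniform block of that key and a uniform marker. Put $Q=K^2/16$. The following lemma completes the proof of Theorem 6.

**Lemma 9** *For every learner and a random target, the teacher resigns during the first $Q$ queries with probability less than $1/2$.*

**Proof.** We may fix the learner's coins. The *blind run* is the run of $Q$ queries in which Step 3 always returns $(k',0)$, stopped if the teacher resigns in Step 1. It depends only on the blocks and markers. Let $R_k$ be the event that it probes the key $k$ or closes all levels. If the target has key $k$ and $R_k$ fails, then the real run equals the blind run and the teacher does not resign.

Write $\Pr_k$ for probabilities given that the key is $k$. Write $\Pr_*$ for probabilities when each $B_\ell$ is instead the graph of an independent, uniformly random function $E\to\mathbb F$. We bound $\Pr_*(R_k)$ first, and then compare the two measures.

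Under $\Pr_*$, fix the contents of all levels except $\ell$. As long as all probes on level $\ell$ miss, they follow a fixed sequence of at most $K/4$ points. Each of these points lies in $B_\ell\cup\{y_\ell\}$ with probability $1/K$. So level $\ell$ is hit with probability at most $1/4$.

Every miss answers a query, so at most $K/4$ levels can be closed by misses within $Q$ queries. Closing all levels therefore requires hits on at least $3K/4$ of them. By Markov's inequality, this has probability at most $1/3$. Since at most $Q$ keys are probed,

$$\frac1{K^2}\sum_{k\in Z}\Pr\nolimits_*(R_k)\le\frac13+\frac1{16}. \tag{3}$$

Now fix $k$, and pass from $\Pr_k$ to $\Pr_*$ by changing the law of one block $B_\ell$ at a time. Fix all markers and all other blocks. Let $u_1,\dots,u_t$, with $t\le K/4$, be the distinct test points of level $\ell$ that are probed, in order, if all these probes are declared misses. After a hit, $B_\ell$ is never consulted again. So the blind run is determined by the least $j$ with $u_j\in B_\ell$, or by the fact that there is none.

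Let $N_j$ be the probability that none of $u_1,\dots,u_j$ lies in $B_\ell$. Under both laws, $i\le r$ distinct points all lie in $B_\ell$ with probability $K^{-i}$ if their first coordinates are distinct, and with probability 0 otherwise. The two inclusion-exclusion expansions of $N_j$ thus agree up to order $r$. By the Bonferroni inequalities, both values lie between the partial sums of orders $r-1$ and $r$. They therefore differ by at most

$$\binom jr K^{-r}\le\frac{4^{-r}}{r!}=\frac1{K^2\,r!}.$$

The first hit is at $u_j$ with probability $N_{j-1}-N_j$, and there is none with probability $N_t$. Hence changing one block changes the law of the blind run by at most $t/(K^2r!)$ in total variation. Summing over the $K$ levels gives $\Pr_k(R_k)\le\Pr_*(R_k)+1/(4\,r!)$.

By (3), the probability of resignation is at most $\frac13+\frac1{16}+\frac1{4\,r!}<\frac12$. •

Together with (1) and Corollary 5, Theorem 6 yields

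**Corollary 10** *Among all pairs with $\mathrm{RLC}^{EQ[\mathcal D_{all}]}(\mathcal C,\mathcal H)\le q$, the largest value of $\mathrm{RLC}^{EQ}(\mathcal C,\mathcal H)$ is $\Omega(q^2/\log^4q)$ and $O(q^2\log q)$.*

### 3.4 Hypotheses from the Target Class

A polynomial gap remains if every hypothesis is itself a possible target. We chain copies of the previous construction. As in the cheat sheets of [1], the solution of one copy is the address of the next.

**Theorem 11** *For every $K=2^r$ with $r\ge8$, there is a class $\mathcal G$ such that*

$$\mathrm{RLC}^{EQ[mem]}(\mathcal G,\mathcal G)=O(K^2\log^2K)\qquad\text{and}\qquad\mathrm{RLC}^{EQ}(\mathcal G,\mathcal G)>K^3/32.$$

**Proof.** A *node* is a sequence $v=(C_1,\dots,C_t)$ of concepts from $\mathcal C$, with $0\le t\le K$. Each node owns a copy $X_v$ of $X$ and one more point, its *flag*. For $H\in\mathcal H$, let $G(v,H)$ consist of:

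- the flags of all prefixes of $v$, including $v$;
- for each $i\le t$, the copy of $C_i$ in $X_{(C_1,\dots,C_{i-1})}$;
- the copy of $H$ in $X_v$.

Let $\mathcal G$ be the class of all these sets.

For the upper bound, let the target be $G(v^*,H^*)$. The learner maintains a prefix $v$ of $v^*$, initially empty, and asks only hypotheses $G(v,H)$. A counterexample either lies in $X_v$ or is a positive point owned by a longer prefix of $v^*$. In the latter case the learner moves to that prefix. If we read such a move as YES, the table induces a memoryless teacher for the trace of the target on $X_v$. This trace belongs to $\mathcal H$, and it belongs to $\mathcal C$ if $v\ne v^*$.

At each node the learner alternates between the queries of two separate procedures. One is the learner of Lemma 8, abandoned if it runs out of keys. The other asks any member of $\mathcal H$ consistent with its own counterexamples, and needs at most $|X|+1$ queries. Each of the at most $K$ nodes before $v^*$ costs at most $14s$ queries in expectation, and $v^*$ costs at most $2(|X|+1)$. The expected total is $O(K^2\log^2K)$, and Markov's inequality applies.

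For the lower bound, choose independent random targets $C_1,\dots,C_K$ and fix any $H_0\in\mathcal H$. The target is $G((C_1,\dots,C_K),H_0)$. The teacher works in $K$ phases. In phase $i$, let $v=(C_1,\dots,C_{i-1})$. A query that omits the flag of $v$ is answered by that flag. Any other query has its trace on $X_v$ in $\mathcal H$, and the teacher of Subsection 3.3 for $C_i$ answers this trace. When that teacher resigns, the next phase starts with the same query. No YES is given before all phases have ended.

Call a phase *short* if its teacher resigns on one of the first $Q$ queries passed to it. The history before phase $i$ is independent of $C_i$. By Lemma 9, the phase is short with conditional probability at most $1/2$. So the number of short phases is stochastically dominated by a binomial variable with parameters $K$ and $1/2$.

Every completed phase that is not short answers at least $Q$ queries. Success within $KQ/2=K^3/32$ queries thus requires more than $K/2$ short phases, which has probability at most $1/2$. •

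## 4 The Grid Game and its Applications

By Corollary 5, adaptivity costs the learner only polynomially many queries. We now show that it can make the right queries infeasible to find. Subsection 4.1 describes a game that every fixed table loses quickly, while a player with memory survives exponentially long. Subsection 4.2 turns this game into a representation class.

The tool is digital signatures, which Angluin and Kharitonov [5] used to make membership queries useless. The difference between oracles with and without memory also arises in cryptographic reductions; see [7].

### 4.1 Collisions on a Grid

Let $\Gamma=\{1,\dots,2n\}^n$. The *line through $p$ in direction $i$* consists of the $2n$ points that agree with $p$ outside coordinate $i$. A player is shown points of $\Gamma$ and must assign a direction in $\{1,\dots,n\}$ to each. A *collision* is a pair of distinct points that lie on a common line in some direction $i$ and are both assigned $i$.

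The *greedy player* gives each new point the least direction that creates no collision. Its analysis is the usual doubling argument for first-fit rules.

**Lemma 12**

1. *Under every assignment $\chi:\Gamma\to\{1,\dots,n\}$, at least half of the points belong to a collision.*
2. *The greedy player can serve any sequence of fewer than $2^n$ distinct points.*

**Proof.** Map each point to the line through it in its assigned direction. This map is injective on the points that belong to no collision. There are $n(2n)^{n-1}=|\Gamma|/2$ lines, which proves the first statement.

For the second, give the value $n+1$ to a point that cannot be served. We claim that, when $p$ receives the value $i$, at least $2^{i-1}$ of the points shown so far agree with $p$ in all coordinates from $i$ on. For $i=n+1$ this proves the statement.

We use induction on $i$. For each $j<i$, some earlier point $p_j$ has value $j$ and differs from $p$ exactly in coordinate $j$. By induction, at least $2^{j-1}$ points agree with $p_j$ from coordinate $j$ on. For each of these points, $j$ is the last coordinate in which it differs from $p$. So the sets obtained for different $j$ are disjoint and omit $p$. Together with $p$ they contain at least $1+\sum_{j<i}2^{j-1}=2^{i-1}$ points. •

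### 4.2 Proper Learning in Polynomial Time

If one-way functions exist, then there is a signature scheme that is existentially unforgeable under adaptive chosen-message attacks [12, 16]. It consists of polynomial-time algorithms for key generation, signing and verification. Verification is deterministic and accepts all honestly generated signatures. A probabilistic polynomial-time algorithm that has the public key and a signing oracle has only negligible probability of producing a valid signature for a message it did not submit. For security parameter $n$, we take public keys and signatures to have fixed polynomial lengths.

We define a representation class $\mathcal R$. For parameter $n$, the relevant instances are the *short* instances $\langle v\rangle$ and the *long* instances $\langle v,p,i,\sigma\rangle$. Here $v$ and $\sigma$ are arbitrary strings of the length of a public key and of a signature, $p\in\Gamma$, and $1\le i\le n$. Instances are padded to a common length, and one further string $x_0$ of this length is left unused. There are three kinds of representation.

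- A fixed string represents the empty set.
- A pair $(v,p)$ represents
$$S_{v,p}=\{\langle v\rangle\}\cup\{\langle v,p,i,\sigma\rangle:\ \sigma\text{ is a valid signature of }(p,i)\text{ under }v\}.$$
- A *signed collision* $(v,p,p',i,\sigma,\sigma')$ represents $O_v=\{\langle v\rangle\}$. Here $p$ and $p'$ must differ exactly in coordinate $i$, and $\sigma,\sigma'$ must be valid signatures of $(p,i),(p',i)$ under $v$.

All representations for parameter $n$ are padded to the same polynomial length, so targets and hypotheses range over the same class. Validity of a representation and membership in its concept are decidable in polynomial time.

For an honestly generated $v$, the concepts $S_{v,p}$ behave like a 1-sphere of [6] with center $O_v$. The center is representable, but its representations are hard to find.

**Theorem 13** *Assume that one-way functions exist.*

1. *A randomized polynomial-time algorithm properly learns $\mathcal R$ from memoryless teachers, and hence from $\mathcal D_{all}$-teachers, with probability at least $1-\delta$ and at most $2n\lceil\log_2(1/\delta)\rceil+3$ queries.*
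2. *No randomized polynomial-time algorithm properly learns $\mathcal R$ from adaptive teachers, even with membership queries. The worst-case success probability of every such algorithm is negligible.*

**Proof.** For the first statement, note that a positive long instance $\langle v,p,i,\sigma\rangle$ identifies the target as $S_{v,p}$. Whenever the learner receives one, it finishes with one more query.

The learner first asks the empty set. Unless it can finish, it receives a short instance $\langle v\rangle$. The table then answers each $S_{v,p}$ by YES, by a positive long instance, or by a negative instance $\langle v,p,i,\sigma\rangle$ with a valid signature. Put $\chi(p)=i$ in the last case. Put $\chi(p)=1$ in the first two cases, in which asking $S_{v,p}$ lets the learner finish.

In a *trial*, the learner asks $S_{v,p}$ for a uniform $p\in\Gamma$. It then asks $S_{v,p'}$ for every other point $p'$ on the line through $p$ in direction $\chi(p)$. By Lemma 12, with probability at least $1/2$ the trial either lets it finish or yields a signed collision. In the latter case it asks $O_v$, and the answer is YES or a positive long instance. So $\lceil\log_2(1/\delta)\rceil$ trials of $2n$ queries each suffice.

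For the second statement, let a learner run in polynomial time $T=T(n)$, and let $n$ be so large that $T<2^n$. Generate a key pair with public key $v$, choose $p^*\in\Gamma$ uniformly, and take the target $S_{v,p^*}$. The teacher answers equivalence queries as follows.

- To a hypothesis that omits $\langle v\rangle$, it returns $(\langle v\rangle,1)$.
- To $S_{v,p}$ with $p\ne p^*$, it returns $(\langle v,p,i,\sigma\rangle,0)$. Here $i$ is the direction that the greedy player assigns to $p$ at its first occurrence, and $\sigma$ is an honest signature of $(p,i)$.
- To $S_{v,p^*}$ and $O_v$, it gives any legal answer.

Consider the *blind run*, in which the second rule is applied to every $p$, membership queries are answered positively only for $\langle v\rangle$, and the run stops when a signed collision for $v$ is submitted. It is independent of $p^*$. It agrees with the real run until a query mentions $p^*$ or submits a signed collision for $v$. The learner cannot receive YES before one of these events.

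The blind run mentions $p^*$ with probability at most $T/(2n)^n$. It can also be simulated in polynomial time from $v$ and a signing oracle. By Lemma 12, the messages submitted to the oracle contain no collision. A signed collision therefore includes a valid signature of a message that was never submitted. By unforgeability, the second event has negligible probability too.

The average success probability is thus negligible, and hence so is the success probability for some fixed key pair and $p^*$. •

Balcázar et al. also define *EQ-learning from $\mathcal D$-samples*. There the learner receives a labeled sample drawn from $D$, and an adversary then chooses counterexamples as long as $D(H\oplus C)>0$. They simulate this model by randomized learners from $\mathcal D$-teachers [6, Theorem 10]. Our class shows that there is no polynomial-time converse, even in the distribution-free case.

**Corollary 14** *If one-way functions exist, then $\mathcal R$ is properly learnable in polynomial time from $\mathcal D_{all}$-teachers, but not from $\mathcal D_{all}$-samples.*

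**Proof.** Suppose that a polynomial-time learner succeeds with probability at least $2/3$ from $\mathcal D_{all}$-samples of size $t\ge1$. Let $D$ have full support and give $x_0$ probability $1-1/(6t)$. The adversary is then an arbitrary adaptive teacher. With probability at least $5/6$, the sample consists of $t$ copies of $(x_0,0)$. Running the learner on this fixed sample therefore succeeds against every adaptive teacher with probability at least $1/2$, contrary to Theorem 13. •

One quantitative question remains open. For $\mathcal H=\mathcal C$, Theorem 11 and Corollary 5 place the exponent of the largest gap in the number of queries between $3/2$ and $2$. We have not determined its value.
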